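# Near-Optimal Regret for Policy Optimization in Countable Average Reward MDPs Without Uniform Coverage

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Optimization, Average Reward, Countable State Spaces.

## Summary

Powell, Kwon, Xie and Lyu (2026) proved that policy optimization has regret $\tilde O(h^3\sqrt{AC_{\rm cov}T})$ for large $T$ in finite irreducible Markov decision processes (MDPs). They require every policy to reach a known state in expected time $h$ and to cover the optimal policy. We allow countably many states and ask only two policies to reach that state: a known base policy and the comparator. Our bound does not depend on the number of states, and it is linear in $h$.

## Contribution(s)

1. Under this two-policy condition, we give a model-free actor-critic with regret $\tilde O(h\sqrt{ACT})$ for every $T\ge2$. Here $C$ is a known bound on $\sum_s\mu^\pi(s)/\nu(s)$, where $\mu^\pi$ is the comparator's stationary law and $\nu$ is any prior on states chosen by the learner.
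   **Context:** Under the assumptions of Powell et al. (2026) one can take $C\le C_{\rm cov}$, which saves a factor $h^2$. The bound also applies when the number of states and $C_{\rm cov}$ are infinite.
2. In the worst case over priors, we prove a lower bound $\Omega(h\sqrt{ACT})$ for $A\ge2$, $C\ge8$ and $2\log_2T\le h\le\sqrt{T/(AC)}$.
   **Context:** It holds for all algorithms, including model-based ones. With a fixed finite state space and large $T$, a smaller power of $h$ is attainable.

## Abstract

We consider regret minimization in average reward MDPs with countably many states and $A$ actions. The learner knows one policy that reaches a distinguished state in expected time at most $h$ from everywhere, and competes with any stationary policy that does the same. Given a prior $\nu$ on states and a number $C$, our model-free policy optimization algorithm has expected regret $\tilde O(h\sqrt{ACT})$ against every such policy whose stationary law $\mu$ satisfies $\sum_s\mu(s)/\nu(s)\le C$. No mixing, irreducibility or condition on other policies is needed. On the positive integers, $C$ may be replaced by a bound on the comparator's stationary mean. In the worst case, these rates are optimal up to logarithms when $2\log_2T\le h\le\sqrt{T/(AC)}$, $A\ge2$ and $C\ge8$.

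## 1 Introduction

Policy optimization (PO) adjusts a policy directly, using estimates of its performance. For average reward MDPs, early regret guarantees for PO required all policies to mix uniformly fast. Powell et al. (2026) replaced mixing by recurrence. They assume that every policy is irreducible and reaches a known state $\bar s$ in expected time at most $h$. For sufficiently large $T$, they prove

$$\mathbb E[R_T]\le\tilde O\big(h^3\sqrt{AC_{\rm cov}T}\big),\qquad C_{\rm cov}=\sup_\pi\sum_s\frac{\mu^{\pi^*}(s)}{\mu^\pi(s)}.\tag{1}$$

The number of states $S$ is implicit in (1), because the choice $\pi=\pi^*$ gives $C_{\rm cov}\ge S$. Their paper leaves infinite state spaces to future work. The minimax bounds for finite MDPs also grow with $S$, even when a good policy spends almost all of its time in a few states.

**Question.** *Can PO achieve $\tilde O(\sqrt T)$ regret with a bound that depends on where the comparator spends its time, and not on the size of the state space?*

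We show that it can, provided that the comparator and one known policy return to $\bar s$ in bounded expected time.

**Example 1.1.** Let the state $s\in\{1,2,\dots\}$ measure a backlog. Under every action, the backlog is reset to $1$ with probability $1/h$. Otherwise it moves according to an unknown kernel. Suppose that under the comparator its expected increase, given no reset, is at most $b$. The comparator's stationary mean is then at most $1+bh$.

The stationary law may have infinite support and heavy tails, so (1) does not apply. Truncating at level $N$ and using a finite-state bound leads to terms of order $\sqrt{NT}+T/N$, which balance at $T^{2/3}$. Corollary 5.2 gives $\tilde O(h\sqrt{(1+bh)AT})$.

Our algorithm gives each state its own accuracy, determined by a prior. A state of small prior weight is learned coarsely, and visits to it carry a penalty. The penalties charged along the learner's trajectory cancel its estimation errors. What remains is the comparator's average penalty, plus a learning cost that is summable over the prior.

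**Contributions**

- Theorem 5.1 gives a regret bound independent of $S$ under the two-policy recurrence condition. Corollary 5.2 specializes it to moment bounds, coverage by a single policy, and finite MDPs.
- Theorem 5.3 gives matching lower bounds for the prior and moment classes, in the parameter ranges stated there.

**Notation.** We write $X\lesssim Y$ or $X=O(Y)$ when $X\le cY$ for an absolute constant $c$. The symbol $\tilde O$ also hides powers of $\log(AT)$. For a measure $\mu$, we put $\mu(g)=\sum_s\mu(s)g(s)$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

## 2 Related Work

For finite weakly communicating MDPs, the minimax regret is $\tilde\Theta(\sqrt{\mathrm{sp}(v^*)SAT})$, where $\mathrm{sp}(v^*)$ is the optimal bias span (Jaksch et al., 2010; Zhang & Ji, 2019). Zamir et al. (2026) attain this rate with a lower-order term $\mathrm{sp}(v^*)S^2A$, using a model-based method. For fixed $S$ and large $T$, their bound is smaller than ours. Ours remains finite as $S\to\infty$.

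**Q-learning.** Zhang & Xie (2023) and Agrawal & Agrawal (2025) obtain $\tilde O(\sqrt T)$ regret with polynomial dependence on $S$. Zurek & Chen (2026) obtain sharp model-free sample complexity bounds with a generative model.

**Policy Optimization.** Wei et al. (2020) prove $\tilde O(\sqrt T)$ regret under uniform mixing, and Ganesh & Aggarwal (2025) analyze an actor-critic in unichain MDPs. The closest work is Powell et al. (2026), from which we take the use of regenerative cycles as episodes.

**Large State Spaces.** The episodic bounds of Chen et al. (2024) depend on the number of states reachable by any policy. Adler & Subramanian (2023) prove Bayesian regret bounds for parametrized countable MDPs under ergodicity conditions. Liu et al. (2022) learn on a finite set and use a known stabilizing policy outside it, as we do.

**Sources of the Techniques.** Our nonuniform penalties follow the unbalanced bandit algorithms of Lattimore (2015) and resemble pessimism in offline learning (Rashidinejad et al., 2021). The layered clock is adapted from the stacked discounted approximation of Chen et al. (2022). Adjusting a gain offset in a shortest path problem goes back to Bertsekas (1998).

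The actor is in the style of Barto et al. (1983), with a second-order term in the spirit of Cesa-Bianchi et al. (2007). The critic combines ideas from Delayed Q-learning (Strehl et al., 2006) and V-learning (Jin et al., 2021). The analysis uses a total variance argument of the kind found in Azar et al. (2013).

**Table 1:** Regret bounds without logarithmic factors. The coefficients $C_0$ and $C$ are defined in Corollary 5.2.

| Reference | Regret | Method | Assumptions |
|---|---|---|---|
| Zamir et al. (2026) | $\sqrt{\mathrm{sp}(v^*)SAT}+\mathrm{sp}(v^*)S^2A$ | Model-based | Finite, weakly communicating |
| Zhang & Xie (2023) | $S^5A^2\mathrm{sp}(v^*)\sqrt T$ | Q-learning | Finite, weakly communicating |
| Agrawal & Agrawal (2025) | $h^5S\sqrt{AT}$ | Q-learning | Finite, all policies return |
| Wei et al. (2020) | $\sqrt{t_{\rm mix}^3C_{\rm cov}AT}$ | PO | Finite, uniform mixing and coverage |
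| Powell et al. (2026) | $h^3\sqrt{AC_{\rm cov}T}$ | PO | Finite, all policies return and cover |
| **This work** | $h\sqrt{ACT}$, where $C=S$ or $C=C_0$ is allowed | PO | Countable, two policies return |

## 3 Preliminaries

The MDP has a countable state space $\mathcal S$, an action set of size $A<\infty$, an unknown kernel $P$, and rewards $r(s,a)\in[0,1]$. We write $r_t=r(s_t,a_t)$. Fix a state $\bar s$, let $\tau=\inf\{t\ge1:s_t=\bar s\}$, and define

$$\Pi_h=\Big\{\text{stationary policies }\pi:\ \sup_s\mathbb E_s^\pi[\tau]\le h\Big\}.$$

Each $\pi\in\Pi_h$ has a unique stationary law $\mu^\pi$, although its chain may be periodic and have transient states. Its gain, and the learner's regret against it, are

$$J^\pi=\sum_{s,a}\mu^\pi(s)\pi(a|s)r(s,a),\qquad R_T(\pi)=\sum_{t=0}^{T-1}(J^\pi-r_t).$$

The usual regret is $R_T(\pi^*)$ for an optimal policy $\pi^*$. A *prior* is any probability distribution $\nu$ on $\mathcal S$, and we set

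$$C_\nu(\pi)=\sum_s\frac{\mu^\pi(s)}{\nu(s)}.$$

## 4 Assumptions and Algorithm

### 4.1 Assumptions

**Assumption 4.1 (A returning base policy).** *The learner knows $\bar s$, $h$, and a policy $\pi_0\in\Pi_h$.*

Our guarantees hold against comparators in $\Pi_h$. Other policies may have several recurrent classes or escape to infinity. In the setting of Powell et al. (2026), every policy belongs to $\Pi_h$, so the uniform policy can serve as $\pi_0$.

### 4.2 Algorithm Details

The remaining inputs are $T\ge2$, a prior $\nu$, and a threshold $\gamma\in(0,1]$. Put

$$m=\lceil\log_2T\rceil,\quad \iota=\log(3AT^2),\quad D=2hm,\quad H=10D,\quad p(s)=2D\min\Big\{1,\frac{\gamma}{\nu(s)}\Big\}.$$

Note that $m\le\iota$ and $1+\log T\le\iota$.

The learner keeps a clock $f\in\{0,\dots,2m\}$. After each transition, the clock independently increases by one with probability $1/(2h)$, until it reaches $2m$. An *extended state* is a pair $x=(s,f)$. A *cycle* starts at $x_\circ=(\bar s,0)$ and ends on reaching

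$$\mathcal G=\{(\bar s,f):f\ge m\}.$$

Learning takes place on the finite set

$$\mathcal X=\{(s,f)\notin\mathcal G:\ \nu(s)>\gamma,\ f<2m\},\qquad|\mathcal X|\le 2m/\gamma.$$

The critic $V$ is fixed at $0$ on $\mathcal G$ and at $-2D$ outside $\mathcal X\cup\mathcal G$. A state $x$ is *open* if $x\in\mathcal X$ and $V(x)>-2D$.

Each $x\in\mathcal X$ also stores logits $\theta(x,\cdot)$, a step size $\eta(x)$, and a sum of squares $U(x)$. The operation $\mathrm{Reset}(x,\eta')$ sets $\theta(x,\cdot)=0$, $U(x)=0$ and $\eta(x)=\eta'$.

**Algorithm 1: Policy Optimization with a Prior**

1. Follow $\pi_0$ until the state is $\bar s$. Set $\lambda\leftarrow1$.
2. For epochs $j=0,1,\dots$:
   - For all $x\in\mathcal X$, set $V(x)\leftarrow3D$ and call $\mathrm{Reset}(x,1/(2H))$.
   - Run $2^j$ cycles, each as follows.
     - Set the clock to $0$.
     - While the current $x$ is open, draw $a$ with probability proportional to $e^{\theta(x,a)}$, observe $r$ and $x'$, and call Algorithm 2. These are the *learning steps*.
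     - If the current extended state is not in $\mathcal G$, follow $\pi_0$ until it is.
   - Set $\lambda\leftarrow\max\{0,\ \lambda+\min\{0,V(x_\circ)\}/(2D)\}$.

**Algorithm 2: Update at $x=(s,f)$, with $\eta=\eta(x)$**

1. Set $y\leftarrow\min\{3D,\ r-\lambda-2p(s)+V(x')\}$ and $\delta\leftarrow y-V(x)+p(s)$.
2. Set $\theta(x,a)\leftarrow\theta(x,a)+\eta\delta+\eta^2\delta^2$ and $U(x)\leftarrow U(x)+\delta^2$.
3. If $\sum_be^{\theta(x,b)}\le e^{-2\iota}$, set $V(x)\leftarrow\max\{-2D,V(x)-p(s)\}$ and call $\mathrm{Reset}(x,1/(2H))$.
4. Otherwise, if $\eta^2U(x)\ge A\iota$, call $\mathrm{Reset}(x,\eta/2)$.

**Specifics of Algorithm 2.** The actor tries to attain the value $V(x)-p(s)$. If all its logits become very negative, then with high probability no action attains that value, and the critic is lowered. Line 4 adapts the step size to the observed noise. At all times,

$$-2D\le V\le3D,\qquad-7D\le y\le3D,\qquad|\delta|\le H,\qquad|\eta\delta|\le\tfrac12.\tag{2}$$

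**Computational cost.** No transition model or action-value function is stored. The memory is $O(mA\min\{S,1/\gamma\})$. With lazy initialization, each learning step takes $O(A)$ operations.

## 5 Theoretical Analysis

**Theorem 5.1.** *Under Assumption 4.1, for every $T\ge2$, prior $\nu$, threshold $\gamma\in(0,1]$ and comparator $\pi\in\Pi_h$, Algorithm 1 satisfies*

$$\mathbb E[R_T(\pi)]\ \lesssim\ \frac{hA\iota^6}{\gamma}+h\iota T\sum_s\mu^\pi(s)\min\Big\{1,\frac\gamma{\nu(s)}\Big\}.$$

**Corollary 5.2.** *Suppose Assumption 4.1 holds and $\pi\in\Pi_h$. With $\gamma$ tuned to the stated parameter, the following bounds on $\mathbb E[R_T(\pi)]$ hold for every $T\ge2$.*

1. *If $C_\nu(\pi)\le C$, the bound is $\tilde O(h\sqrt{ACT})$.*
2. *If $\mathcal S$ is finite, the uniform prior gives $\tilde O(h\sqrt{SAT})$.*
3. *If $\sum_s\mu^\pi(s)/\mu^{\pi_0}(s)\le C_0$, a prior estimated by first running $\pi_0$ gives $\tilde O(h\sqrt{AC_0T})$.*
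4. *If $\mathcal S=\{1,2,\dots\}$ and $\sum_ss^\alpha\mu^\pi(s)\le M$ for some $\alpha\in(0,1]$, a harmonic prior gives $\tilde O\big(hA(MT/A)^{1/(1+\alpha)}\big)$. For $\alpha=1$ this is $\tilde O(h\sqrt{MAT})$.*

Under the assumptions behind (1), we have $S\le C_{\rm cov}$ and may take $C_0=C_{\rm cov}$. Hence parts 2 and 3 each improve (1) by a factor of at least $h^2$, up to logarithms. If no bound on $C_\nu(\pi)$ is known, the choice $\gamma=\min\{1,\sqrt{A/T}\}$ still gives $\tilde O(hC_\nu(\pi)\sqrt{AT})$.

Parts 1 and 4 are optimal up to logarithms in the following ranges.

**Theorem 5.3.** *Let $A\ge2$, $T\ge2$ and $h\ge2\log_2T$. In each case below, for every algorithm there is an MDP on $\{1,2,\dots\}$ in which all stationary policies belong to $\Pi_h$ and an optimal policy $\pi^*$ has the stated properties.*

1. *Suppose $C\ge8$ and $T\ge h^2AC$. For a known prior $\nu$ depending only on $(A,C,T)$, we have $C_\nu(\pi^*)\le C$ and $\mathbb E[R_T(\pi^*)]\ge h\sqrt{ACT}/304$.*
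2. *Suppose $\alpha\in(0,1]$, $M\ge4$, $\alpha MT\ge32A$, and $R:=hA(MT/A)^{1/(1+\alpha)}\le T$. Then $\sum_ss^\alpha\mu^{\pi^*}(s)\le M$ and $\mathbb E[R_T(\pi^*)]\ge\alpha R/192$.*

We now outline the proof of Theorem 5.1. Let $\mathbb E_t$ denote expectation given the history up to and including $a_t$. Let $V_t$ be the critic before step $t$. For a learning step with target $y_t$, define

$$p_t=p(s_t),\qquad\ell_t=V_t(x_t)-\mathbb E_t[y_t],\qquad d_t=V_t(x_t)-V_{t+1}(x_t).$$

Section 9 defines a stopping time $\sigma\le T$ with $\mathbb P(\sigma<T)\le1/T$. Let $\mathcal L$ be the set of learning steps before $\sigma$. The main estimate is the following.

**Lemma 5.4.** $\displaystyle\mathbb E\sum_{t\in\mathcal L}(\ell_t+d_t-2p_t)\lesssim hA\iota^6/\gamma.$

To prove it, we bound the cost of lowering the critic once by $\tilde O(\sqrt{AU}+AH)$, where $U$ sums the squared temporal difference errors. We then split $\sqrt{AU}$ using the critic's unknown error $e$. One part is proportional to $1/(e+p)$ and sums to a harmonic series. The other is proportional to $(e+p)U$ and is absorbed by a total variance argument.

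Each state therefore costs $\tilde O(Ah^2/p(s))=\tilde O(Ah\nu(s)/\gamma)$, which is summable. Finally, the errors due to the offset $\lambda$ telescope across epochs.

## 6 Conclusion

With a known returning policy, PO can compete with any returning comparator at a cost independent of the number of states. The dependence on $h$, $A$, $C$ and $T$ is optimal up to logarithms in the range of Theorem 5.3.

We do not claim the optimal power of $h$ in parts 2 and 3 of Corollary 5.2. Our hitting time bounds are also uniform over starting states. Allowing them to grow with the state would extend the result to more queueing models.

# Supplementary Materials

## 7 Markov Chain Lemmas

**Lemma 7.1.** *Run $\pi\in\Pi_h$ together with the clock, and let $\xi$ be the hitting time of $\mathcal G$.*

1. *From any extended state, $\mathbb E[\xi]\le2D$, even if the first action is prescribed.*
2. *From $x_\circ$, we have $\mathbb E[\xi]\ge D$ and $\mathbb E\sum_{t<\xi}\mathbf 1\{s_t=s\}=\mathbb E[\xi]\mu^\pi(s)$ for all $s$.*
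3. *From $x_\circ$, the clock reaches $2m$ before time $\xi$ with probability at most $1/T$.*

*Proof.* Starting from $0$, the clock takes expected time $D$ to reach $m$, whatever actions are played. After that, $\bar s$ is reached in expected time at most $h$, or $h+1$ if an action is prescribed. Since $h+1\le D$, both bounds on $\mathbb E[\xi]$ follow.

The occupation measure in part 2 is finite. It is invariant because $\xi$ is a stopping time with $s_\xi=s_0$. It is therefore a multiple of $\mu^\pi$.

For part 3, suppose the clock has just reached a level in $\{m,\dots,2m-1\}$ and the cycle has not ended. The probability that it advances again by the next visit to $\bar s$ is at most $h/(2h)=1/2$. This must happen $m$ times, and $2^{-m}\le1/T$. ∎

**Lemma 7.2.** *Let $\hat\nu$ be the empirical state distribution of $n=\lceil h/\gamma\rceil$ steps of $\pi_0$, from any initial state. For every state $z$,*

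$$\mathbb E\min\{1,\gamma/\hat\nu(z)\}\le34\gamma/\mu^{\pi_0}(z).$$

*Proof.* Write $q=\mu^{\pi_0}(z)$ and let $P_0$ be the transition matrix of $\pi_0$. We may assume $q>\gamma$, so $nq\ge h$.

The function $u(s)=\mathbb E_s^{\pi_0}\sum_{t<\tau}(\mathbf 1\{s_t=z\}-q)$ vanishes at $\bar s$. It solves $u-P_0u=\mathbf 1_z-q$ and takes values in $[-qh,(1-q)h]$. Shift it by a constant so that its values lie in $[-h,0]$. Then

$$n\hat\nu(z)-nq=u(s_0)-u(s_n)+Z,\qquad Z=\sum_{t<n}\big(u(s_{t+1})-P_0u(s_t)\big).$$

The terms of $Z$ are martingale differences. Also $u^2-(P_0u)^2=(\mathbf 1_z-q)(u+P_0u)\le2hq$. Hence

$$\mathbb E[Z^2]=\mathbb E\sum_{t<n}\big(u(s_{t+1})^2-(P_0u(s_t))^2\big)\le h^2+2hnq.$$

It follows that $\mathbb E(n\hat\nu(z)-nq)^2\le4h^2+4hnq\le8hnq$. Chebyshev's inequality gives $\mathbb P(\hat\nu(z)<q/2)\le32\gamma/q$. On the complementary event, $\gamma/\hat\nu(z)\le2\gamma/q$. ∎

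## 8 Properties of the Penalized Value Function

Fix $\lambda\in[0,1]$ and consider the following control problem. In $\mathcal X$, the controller either stops and receives $-2D$, or takes an action and receives $r(s,a)-\lambda-2p(s)$. On leaving $\mathcal X$, the problem ends with payoff $0$ in $\mathcal G$ and $-2D$ elsewhere.

The clock ends every strategy within expected time $2D$. The optimal value $W_\lambda$ therefore lies in $[-2D,2D]$. On $\mathcal X$ it satisfies the Bellman equation

$$W_\lambda(x)=\max\Big\{-2D,\ \max_a\big(r(s,a)-\lambda-2p(s)+\mathbb E[W_\lambda(x')\mid x,a]\big)\Big\}.\tag{3}$$

**Lemma 8.1.** *Let $\pi\in\Pi_h$ and $J^-=J^\pi-2\mu^\pi(p)-4/T$. If $\lambda\ge J^-$, then*

$$W_\lambda(x_\circ)\ge-2D(\lambda-J^-).$$

*Proof.* Follow $\pi$ from $x_\circ$, and let $\rho\le\xi$ be the first time outside $\mathcal X$. By Lemma 7.1, the expected penalized reward up to time $\xi$ is

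$$\mathbb E[\xi]\,\big(J^\pi-\lambda-2\mu^\pi(p)\big).$$

On $\{\rho<\xi\}$, the part earned from time $\rho$ onward has conditional mean at most $2D-2p(s_\rho)$. Replacing it by the terminal payoff $-2D$ loses at most $4D-2p(s_\rho)$.

This loss is zero if $\nu(s_\rho)\le\gamma$. Otherwise the clock has reached $2m$, which has probability at most $1/T$. Using $D\le\mathbb E[\xi]\le2D$, we obtain

$$W_\lambda(x_\circ)\ge\mathbb E[\xi]\big(J^\pi-\lambda-2\mu^\pi(p)\big)-\frac{4D}T\ge\mathbb E[\xi](J^--\lambda)\ge-2D(\lambda-J^-).\qquad∎$$

## 9 Guarantees for the Critic

In this section, time $0$ is the start of the first cycle. A *stage* of $x$ consists of its learning steps between consecutive resets. A *phase* consists of its stages between consecutive changes of $V(x)$. Stages and phases do not extend across epochs.

### 9.1 Concentration and Optimism

Put $\bar\delta_t=\mathbb E_t[\delta_t]=p_t-\ell_t$. We impose three conditions. The sums run over any initial part of a stage with step size $\eta$.

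- **(C1)** For each action $a$, $\ \sum_{t:a_t=a}(\eta\bar\delta_t-\eta\delta_t-\eta^2\delta_t^2)\le\iota$.
- **(C2)** $\sum_t(\eta\delta_t-\eta\bar\delta_t-\eta^2\delta_t^2)\le\iota$.
- **(C3)** No learning step draws an action whose logit is at most $-3\iota$.

For $|w|\le1/2$ we have $e^{w-w^2}\le1+w$. By (2), the exponentials of the sums in (C1) and (C2) are therefore supermartingales. For a stage starting at a given time, Ville's inequality bounds the failure probability of each by $e^{-\iota}$.

Before each learning step, $\sum_be^{\theta(x,b)}>e^{-2\iota}$. So (C3) fails at that step with probability at most $Ae^{-\iota}$. Altogether, a failure occurs in the first $T$ steps with probability at most $T(2A+1)e^{-\iota}\le1/T$.

Let $\sigma=t+1$ if the first failure occurs at step $t<T$, and let $\sigma=T$ otherwise. For the analysis, we stop learning at time $\sigma$ and finish any current cycle with $\pi_0$.

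We consider only cycles $k$ whose start times satisfy $t_k<\sigma$. The learning steps of cycle $k$ form an interval $[t_k,\rho_k)$, and at most one cycle has $\rho_k=\sigma$. Within a cycle, quantities at its endpoint are read before the clock or critic is reinitialized.

**Lemma 9.1.** *As long as no failure has occurred, $V\ge W_\lambda$. Moreover, $\ell_t\ge0$ for every $t\in\mathcal L$.*

*Proof.* Define the monotone operator

$$\mathcal TV(x,a)=\mathbb E\big[\min\{3D,\ r(s,a)-\lambda-2p(s)+V(x')\}\mid x,a\big].$$

We show by induction that $V\ge W_\lambda$ and that $V(x)\ge\max_a\mathcal TV(x,a)$ on $\mathcal X$. Both statements hold at the start of an epoch.

Suppose line 3 of Algorithm 2 is triggered at $x$. Every action $a$ then has $\theta(x,a)\le-2\iota$. By (C1), summing over the current stage,

$$\eta\sum_{t:a_t=a}\bar\delta_t\le\theta(x,a)+\iota<0.$$

So at some step $t$ of the stage, $\mathcal TV_t(x,a)<V(x)-p(s)$. The critic only decreases within an epoch, so this inequality also holds for the critic just before the update.

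Consequently,

$$V_{\rm new}(x)\ge\max\{-2D,\ \max_a\mathcal TV_{\rm old}(x,a)\}.$$

Monotonicity now preserves the second statement at every state. It also gives $V_{\rm new}(x)\ge W_\lambda(x)$ by (3), because the cap $3D$ is inactive in $\mathcal TW_\lambda$.

Finally, $\ell_t=V_t(x_t)-\mathcal TV_t(x_t,a_t)\ge0$. ∎

Write $X_t=V_t(x_t)$ and $e_t=X_t-W_\lambda(x_t)$. For $t\in\mathcal L$ we have $0\le e_t\le H/2$. Since $X_{t+1}\le V_t(x_{t+1})\le X_{t+1}+d_t$, the definition of $\ell_t$ gives

$$X_t\le\ell_t+r_t-\lambda-2p_t+\mathbb E_t[X_{t+1}+d_t].\tag{4}$$

Combining (4) with (3), we get

$$e_t\le\ell_t+\mathbb E_t[e_{t+1}+d_t].\tag{5}$$

### 9.2 Analysis of Algorithm 2

**Lemma 9.2.** *Fix an epoch and a state $x=(s,f)\in\mathcal X$. Let $I$ be the set of its learning steps in that epoch with $t<\sigma-1$. For every $\kappa\in(0,1]$,*

$$\sum_{t\in I}(\ell_t-p_t)\le\frac\kappa{H^2}\sum_{t\in I}(e_t+p_t)\delta_t^2+\frac{196A\iota^2H^2}{\kappa\,p(s)}.$$

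*Proof.* Conditions (C1)–(C3) hold on these steps. Consider a stage, possibly incomplete, and read $\theta$ and $U$ before any reset.

A single update lowers a logit by at most $1/4$, so (C3) gives $\theta(x,a)\ge-3\iota-1/4$. Line 4 and (2) give $\eta^2U\le A\iota+1/4$. By (C2),

$$\eta\sum_t(\ell_t-p_t)\le\sum_t(-\eta\delta_t+\eta^2\delta_t^2)+\iota=-\sum_a\theta(x,a)+2\eta^2U+\iota\le7A\iota.$$

Now consider a phase. Let $G=\sum(\ell_t-p_t)$ and $\bar U=\sum\delta_t^2$ over its steps in $I$. The quantity $b=e_t+p_t$ is constant during the phase and lies in $[p(s),H]$.

Let $\eta$ be the step size of the last nonempty stage. Step sizes halve between stages, so $G\le14A\iota/\eta$. There are two cases.

- If $\eta=1/(2H)$, then $G\le28A\iota H$.
- Otherwise, the preceding stage ended through line 4, so $4\eta^2\bar U\ge A\iota$. Then $G\le28\sqrt{A\iota\bar U}$.

Using $b\le H$ in the first case and the AM–GM inequality in the second,

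$$G\le\frac{\kappa b\bar U}{H^2}+\frac{196A\iota H^2}{\kappa b}.$$

In successive nonempty phases, $b$ decreases by exactly $p(s)$. Indeed, an update that reaches the floor $-2D$ ends all learning at $x$ for the epoch. There are at most $T$ phases, so

$$\sum_{\text{phases}}\frac1b\le\frac{1+\log T}{p(s)}\le\frac\iota{p(s)}.$$

Summing over phases proves the lemma. ∎

### 9.3 A Weighted Variance Bound and Proof of Lemma 5.4

Let $\Lambda_\ell$, $\Lambda_p$ and $\Lambda_d$ be the expected sums over $\mathcal L$ of $\ell_t$, $p_t$ and $d_t$.

**Lemma 9.3.**

$$\mathbb E\sum_{t\in\mathcal L}(e_t+p_t)\delta_t^2\le8\iota H^2(\Lambda_\ell+\Lambda_p+\Lambda_d+H).$$

*Proof.* Let $v_t=\mathbb E_t(y_t-X_t)^2$. Then $\mathbb E_t[\delta_t^2]=v_t-2p_t\ell_t+p_t^2\le v_t+p_t^2$. Since $e_tp_t\le H^2$ and $\delta_t^2\le H^2$,

$$\mathbb E\sum_{\mathcal L}(e_t+p_t)\delta_t^2\le\mathbb E\sum_{\mathcal L}e_tv_t+2H^2\Lambda_p.\tag{6}$$

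*Step 1: the critic's error.* Define

$$Y_k=\sum_{t_k\le t<\rho_k}(\ell_t+d_t)+\frac H2\mathbf 1\{\rho_k=\sigma\}.$$

If $\rho_k\ne\sigma$, the state at time $\rho_k$ is not open, so $e_{\rho_k}\le0$. In all cases $e_{\rho_k}\le H/2$. Iterating (5), and using that all terms of $Y_k$ are nonnegative, gives

$$e_t\le\mathbb E_t[Y_k]\quad(t_k\le t<\rho_k),\qquad\mathbb E\sum_kY_k\le\Lambda_\ell+\Lambda_d+\frac H2.\tag{7}$$

*Step 2: the variance within a cycle.* Let $\phi(w)=(3D-w)^2$. Since $\ell_t\ge0$,

$$\mathbb E_t\phi(y_t)=\phi(X_t)+2(3D-X_t)\ell_t+v_t\ge\phi(X_t)+v_t.$$

The function $\phi$ is decreasing and $2H$-Lipschitz on $[-7D,3D]$. Also $y_t\ge X_{t+1}-1-2p_t$. Hence

$$v_t\le\mathbb E_t\phi(X_{t+1})-\phi(X_t)+2H+4Hp_t.$$

We have $0\le\phi(X_t)\le25D^2$, and the expected number of remaining learning steps in a cycle is at most $2D$. Because $25D^2+4HD\le H^2$, any stopping times $t_k\le\zeta\le\zeta'\le\rho_k$ satisfy

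$$\mathbb E_\zeta\sum_{\zeta\le t<\zeta'}v_t\le H^2+4H\,\mathbb E_\zeta\sum_{\zeta\le t<\zeta'}p_t.\tag{8}$$

*Step 3: after a large accumulated penalty.* Let $\zeta_k$ be the first $t\le\rho_k$ with $\sum_{t_k\le u<t}p_u\ge H/2$. If there is none, let $\zeta_k=\rho_k$.

On $\{\zeta_k<\rho_k\}$ we have $H^2\le2H\sum_{t_k\le u<\zeta_k}p_u$. Applying (8) on this event and using $e_t\le H/2$,

$$\mathbb E\sum_k\sum_{\zeta_k\le t<\rho_k}e_tv_t\le2H^2\Lambda_p.\tag{9}$$

*Step 4: before that time.* Each $p_t$ is at most $H/5$, so their total on $[t_k,\zeta_k)$ is at most $0.7H$. By (8), from any time in this interval, the expected remaining sum of $v_t$ over the interval is at most $4H^2$.

Let $\Sigma_k=\sum_{t_k\le t<\zeta_k}v_t$. Expanding its powers over ordered indices and conditioning successively gives

$$\mathbb E_{t_k}[\Sigma_k^q]\le q!\,(4H^2)^q\qquad(q=1,2,\dots).$$

Thus $\mathbb E_{t_k}e^{\Sigma_k/(8H^2)}\le2$, and $\Sigma_k$ exceeds $8\iota H^2$ with conditional probability at most $2e^{-\iota}$.

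Call $t\in[t_k,\zeta_k)$ *early* if $\sum_{t_k\le u\le t}v_u\le8\iota H^2$. Both this property and $v_t$ are determined by the history through $a_t$. By (7) and the tower property, the early steps contribute at most $8\iota H^2\,\mathbb E\sum_kY_k$ to $\mathbb E\sum e_tv_t$.

For the other steps, condition on the first time that is not early. Their contribution is at most $2e^{-\iota}\cdot4H^2\cdot H/2$ per cycle. There are at most $T$ cycles, so the total is at most $H^3$.

Combining these estimates with (6), (7) and (9), we obtain

$$\mathbb E\sum_{\mathcal L}(e_t+p_t)\delta_t^2\le8\iota H^2\Big(\Lambda_\ell+\Lambda_d+\frac H2\Big)+4H^2\Lambda_p+H^3.$$

This implies the claim, since $\iota\ge1$. ∎

**Proof of Lemma 5.4.** At most $1+\log_2T\le2m$ epochs start before time $T$. By the definition of $p$,

$$\sum_{(s,f)\in\mathcal X}\frac1{p(s)}\le2m\sum_s\frac{\nu(s)}{2D\gamma}=\frac m{D\gamma}.$$

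Sum Lemma 9.2 over states and epochs with $\kappa=1/(24\iota)$. The omitted step $\sigma-1$ contributes at most $H$. By Lemma 9.3,

$$\Lambda_\ell-\Lambda_p\le\tfrac13(\Lambda_\ell+\Lambda_p+\Lambda_d+H)+H+B,\qquad B\lesssim\frac{A\iota^3H^2m^2}{D\gamma}\lesssim\frac{hA\iota^6}\gamma.$$

Rearranging gives

$$\Lambda_\ell+\Lambda_d-2\Lambda_p\le\tfrac32\Lambda_d+2H+\tfrac32B.$$

Each critic entry falls by at most $5D$ per epoch. Hence $\Lambda_d\le2m\cdot5D\cdot2m/\gamma\lesssim h\iota^3/\gamma$, which completes the proof. ∎

## 10 Analysis of Algorithm 1

### 10.1 Proof of Theorem 5.1

Shifting a window of $T$ steps by $n$ steps changes its total reward by at most $n$. The initial trip to $\bar s$ therefore costs at most $h$ in expectation, and we may start at $\bar s$.

Fix $\pi\in\Pi_h$ and define $J^-$ as in Lemma 8.1. Then

$$T(J^\pi-J^-)=4+8hmT\sum_s\mu^\pi(s)\min\{1,\gamma/\nu(s)\}.$$

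It suffices to show that $\mathbb E\sum_{t<T}(J^--r_t)\lesssim hA\iota^6/\gamma$. This is immediate if $J^-\le0$, so assume $J^->0$.

*Step 1: the offsets.* Let $\lambda_j$ be the offset in epoch $j$ and put $g_j=\lambda_j-J^-$. Then $g_0\in[0,1]$.

Suppose $g_j\ge0$. Until a failure occurs, Lemmas 8.1 and 9.1 give $V(x_\circ)\ge-2Dg_j$. If epoch $j+1$ starts before $\sigma$, its offset therefore satisfies $g_{j+1}\ge0$. In particular, the clipping of $\lambda$ at zero is inactive.

The critic decreases during epoch $j$. So each cycle $k$ of that epoch satisfies

$$-V_{t_k}(x_\circ)\le2D(g_j-g_{j+1}).$$

Let $j(k)$ be the epoch of cycle $k$, and let $j_*$ be the last epoch started before $\sigma$. For that epoch, we use $-V_{t_k}(x_\circ)\le2Dg_{j_*}$. On every sample path,

$$\sum_k\big(-V_{t_k}(x_\circ)-Dg_{j(k)}\big)\le D\sum_{j<j_*}\big(2^jg_j-2^{j+1}g_{j+1}\big)+D2^{j_*}g_{j_*}=Dg_0\le D.\tag{10}$$

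*Step 2: the cycles.* Let $t_{k+1}$ be the end of cycle $k$, and let $\sigma'$ be the end of the last cycle. We claim that

$$X_{\rho_k}\le\mathbb E_{\rho_k}\sum_{\rho_k\le t<t_{k+1}}(r_t-\lambda_{j(k)})+5D\,\mathbf 1\{\rho_k=\sigma\}.\tag{11}$$

If $x_{\rho_k}\in\mathcal G$, then $X_{\rho_k}=0$ and the sum is empty. Otherwise, the expectation is at least $-2D$ by Lemma 7.1 applied to $\pi_0$. In that case $X_{\rho_k}=-2D$ unless $\rho_k=\sigma$, and always $X_{\rho_k}\le3D$. This proves (11).

Sum (4) over the learning steps of each cycle and apply (11). Every cycle has conditional expected length at least $D$, and $g_{j(k)}\ge0$. Hence

$$\mathbb E\sum_{t<\sigma'}(J^--r_t)\le\mathbb E\sum_k\big(-V_{t_k}(x_\circ)-Dg_{j(k)}\big)+\Lambda_\ell+\Lambda_d-2\Lambda_p+5D.$$

By (10) and Lemma 5.4, the right side is $O(hA\iota^6/\gamma)$.

The analyzed process agrees with the algorithm before time $\sigma$. Moreover, $\mathbb E[T-\sigma]\le1$, $\mathbb E[\sigma'-\sigma]\le2D$, and $|J^--r_t|\le1$. Returning to the algorithm's first $T$ steps therefore adds at most $1+2D$. ∎

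### 10.2 Proof of Corollary 5.2

For part 1, the sum in Theorem 5.1 is at most $\gamma C$. Take $\gamma=\sqrt{A/(CT)}$. Part 2 follows because the uniform prior has $C_\nu(\pi)=S$.

For part 3, take $\gamma=\sqrt{A/(C_0T)}$. Run $\pi_0$ for $\lceil h/\gamma\rceil$ steps, at cost $O(h/\gamma)$, and use the empirical distribution as the prior. Apply Theorem 5.1 conditionally on this initial run. By Lemma 7.2, the expected sum in that theorem is at most $34\gamma C_0$.

For part 4, take $\gamma=(A/(MT))^{1/(1+\alpha)}$. If $\gamma<1/T$, the claimed bound exceeds $T$. Otherwise, let $\nu(s)=1/(Zs)$ on $\{1,\dots,T\}$, where $1\le Z\le\iota$ is the normalizing constant. Then

$$\min\{1,\gamma/\nu(s)\}\le(\gamma Zs)^\alpha$$

for all $s$, including $s>T$. The sum in Theorem 5.1 is thus at most $\iota\gamma^\alpha M$, which gives the stated rate.

In each part, if the prescribed $\gamma$ exceeds $1$, use $\gamma=1$. The claimed bound is then at least $T$, because $C$, $C_0$ and $M$ are at least $1$. ∎

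## 11 Proof of Theorem 5.3

Let $N=2^n\ge4$ satisfy $hNA\le T$, and put $\varepsilon=NA/(6T)$. Since $N\le T/4$, we have $n+2\le\log_2T\le h/2$.

**The construction.** The initial state is $\bar s=1$. The reward is $1$ at state $2$ and zero elsewhere. The states $3,\dots,2N+1$ form a complete binary tree of depth $n$, numbered level by level. One of the $NA$ pairs consisting of a leaf and an action is *special*. The transitions are as follows.

- State $1$ leads to the root with probability $\varepsilon$, and otherwise to itself.
- At an internal node, the first action leads to the left child and all others lead to the right child.
- The special pair leads to state $2$. Every other leaf-action pair leads to state $1$.
- State $2$ leads to state $1$ with probability $2/h$, and otherwise to itself.
- All remaining integers lead to state $1$.

Every policy reaches state $1$ in expected time at most $n+2+h/2\le h$.

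If a policy uses the special pair with probability $q$ per visit to the tree, its gain is

$$\frac{\varepsilon qh/2}{1+\varepsilon(n+1)+\varepsilon qh/2}.$$

So a policy $\pi^*$ with $q=1$ is optimal. Since $\varepsilon h\le1$, its gain is at least $\varepsilon h/4$. Its stationary law charges one tree node at each depth, with mass at most $\varepsilon$.

**The regret.** Choose the special pair uniformly at random. Generate the possible entries to the tree by $T$ independent coins of bias $\varepsilon$, one for each time step. Let $K$ be the number of heads. The learner tries at most $K$ leaf-action pairs.

Fix all randomness except the special pair. Until its first success, the learner behaves as it would in the MDP with no special pair. Its $i$-th attempt can therefore succeed for at most $i$ choices of the special pair. Since $\varepsilon T=NA/6\ge1$, the expected number of successes is at most

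$$\frac{\mathbb E[K(K+1)/2]}{NA}\le\frac{(\varepsilon T)^2/2+\varepsilon T}{NA}\le\frac{\varepsilon T}4.$$

Each success earns expected reward at most $h/2$. Hence, for some special pair,

$$\mathbb E[R_T(\pi^*)]\ge\frac{\varepsilon hT}4-\frac{\varepsilon hT}8=\frac{hNA}{48}.\tag{12}$$

**Part 1.** Give each node at depth $i$ prior mass $2^{-(n+i)/2}/8$. These masses sum to less than $1/2$. Divide the remainder equally between states $1$ and $2$. Then

$$C_\nu(\pi^*)\le4+8\varepsilon\sum_{i=0}^n2^{(n+i)/2}\le4+28\varepsilon N\le4+\frac{5N^2A}T.$$

Let $N$ be the largest power of two with $N^2\le CT/(10A)$. The hypotheses give $N\ge4$, $hNA\le T$, and $C_\nu(\pi^*)\le4+C/2\le C$. By (12), the regret is at least $h\sqrt{ACT}/(96\sqrt{10})\ge h\sqrt{ACT}/304$.

**Part 2.** A node at depth $i$ has label at most $3\cdot2^i$. Using $1-2^{-\alpha}\ge\alpha/2$,

$$\sum_ss^\alpha\mu^{\pi^*}(s)\le2+3\varepsilon\sum_{i=0}^n2^{i\alpha}\le2+\frac{N^{1+\alpha}A}{\alpha T}.$$

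Let $N$ be the largest power of two with $N^{1+\alpha}\le\alpha MT/(2A)$. The hypotheses give $N\ge4$ and $hNA\le R\le T$. The moment is at most $2+M/2\le M$. By (12), the regret is at least

$$\frac{hA}{96}\Big(\frac{\alpha MT}{2A}\Big)^{1/(1+\alpha)}\ge\frac{\alpha R}{192}.\qquad∎$$
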